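# The number of tomographs needed to assemble diffraction data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $M^{o(1)}$, how many shot-noise limited tomographs at unknown angles are needed to reconstruct a diffraction signal in Elser's model with $M$ resolution elements and $N$ pixels. With $c\log M$ photons per tomograph, assembling the sections in their correct order takes $NM^{1+E(c)}$ tomographs, for an explicit exponent $E$. Assembly is possible even with a bounded number of photons per tomograph, and $E$ vanishes exactly when $c\ge1/(1-\gamma)\approx2.37$, about half the constant in Elser's criterion. Recovering the angles as well, up to one rotation or reflection, takes $\max(M,N)M^{1+E(c)}$ tomographs in the worst case over signals with the usual speckle statistics.

---

A tomograph that is too faint to be positioned still says something about the signal it came from. The noise limit of crypto-tomography is therefore a trade between the number of photons in each measurement and the number of measurements. This trade governs single molecule experiments at x-ray free electron lasers, where the pulse fixes the first number and the beam time fixes the second. We work it out for the minimal model of Elser [1], first bounding the information available to any algorithm and then constructing an estimator that meets the bounds.

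In this model, with $M$ even and $L=M+1$, the signal $W=(w_1,\dots,w_N)$ is
$$w_n(\theta)=\Big|\sum_{m=-M/2}^{M/2}\Psi_{mn}e^{im\theta}\Big|^2. \tag{1}$$
The *random signal* has independent circular Gaussian $\Psi_{mn}$ of variance $\mu/L$, which gives Wilson statistics with mean $\mu$. A tomograph $K=(K_1,\dots,K_N)$ consists of independent Poisson counts with means $w_n(\theta)$, at a uniformly random, unrecorded $\theta$. We know $M,N,\mu$ and receive $D$ independent tomographs. Write $\lambda=N\mu$ for the mean number of photons per tomograph. Throughout, $M\to\infty$ with
$$\frac{\log N}{\log M}\to a\in(0,\infty),\qquad \frac{\lambda}{\log M}\to c\in[0,\infty),\qquad \liminf\lambda>0. \tag{2}$$

Elser [1] proposed that assembly requires $I(K,W)>\langle I(K,\theta)\rangle_W$: a tomograph must carry more information about the signal than about its own angle. With a numerically evaluated scaling function, this became
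$$\lambda>4.5\log\Big(M\sqrt{2\pi\lambda/6e}\Big). \tag{3}$$
This criterion does not involve $D$. Loh and Elser [2] later interpreted it as a crossover between easy and hard reconstructions, and reconstructions from about three photons per frame have since been demonstrated [3,4].

The closest rigorous results are those of Romanov, Bendory and Ordentlich, for cyclic shifts of a vector [5] and for finite mixtures [6], both in Gaussian noise. They locate the noise level beyond which unlabeled data are less useful than labeled data, and beyond it they prove lower bounds without matching upper bounds. Moment methods for curves in Gaussian noise are studied in [7]. Weak-signal rates that cover Poisson data are obtained in [8], with the dimension held fixed. None of these gives the number of tomographs in the limit (2).

To state our result, we measure angles in speckle units, $t=M\theta\in\mathbb T=\mathbb R/2\pi M\mathbb Z$, and write $|t|$ for the distance to $0$. Put $u=W/\mu$ and $v=u-1$. On $\mathbb R^N$ we use $\langle x,y\rangle=N^{-1}\sum x_ny_n$ and its norm. The error of a reconstruction $\hat u$ is
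$$d(u,\hat u)=\inf_\tau\,\sup_t\|u(\tau(t))-\hat u(t)\|. \tag{4}$$
We write $d_{\rm ord}$ when $\tau$ ranges over homeomorphisms of $\mathbb T$, so that every section must be recovered, in the correct cyclic order. We write $d_{\rm rig}$ when $\tau$ ranges only over rotations and reflections, which no data can resolve.

For the random signal, the covariance of $v_n$ is
$$C(t)=\sum_{|m|\le M}\frac{L-|m|}{L^2}e^{imt/M}=\Big(\frac{\sin(Lt/2M)}{L\sin(t/2M)}\Big)^2. \tag{5}$$
It satisfies $0\le C\le\min(1,\pi^2/t^2)$ and $\int C\le2\pi$, and converges locally, with its derivatives, to $\sin^2(t/2)/(t/2)^2$. For large $M$ it decreases on $[0,3]$ and is below $0.45$ for $|t|\ge3$.

Let $\kappa=\min(M,N)^{-1/3}$, and fix a uniform grid $\mathcal G\subset\mathbb T$ of spacing $h\asymp\log^{-2}M$. A signal of the form (1) is *regular* if the following hold for all $n,t,t'$, all $g\in\mathcal G$ and all intervals $J\subset[0,\infty)$:

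* (R1) $u_n(t)\le\log^2M$.
* (R2) $|\langle v(t),v(t')\rangle-C(t-t')|\le\kappa$.
* (R3) $\langle 1_J(u(g)),1\rangle$ and $\langle 1_J(u(g)),u(t)\rangle$ are within $\kappa$ of $\int_Je^{-x}dx$ and $\int_J[1+(x-1)C(t-g)]e^{-x}dx$, respectively.

By Lemma 1 below, the random signal is regular with probability tending to one. Finally, define
$$E(c)=\max_{0\le s\le1}\big\{s-c\,[\Gamma(2+s)-1]\big\}, \tag{6}$$
$$D_{\rm ord}=NM^{1+E(c)},\qquad D_{\rm rig}=\max(M,N)\,M^{1+E(c)}. \tag{7}$$

**Theorem.** *Assume (2), fix $\eta>0$, and let $\ast$ stand for either "ord" or "rig".*

*(a) If $D\ge M^\eta D_\ast$, some estimator achieves $d_\ast\le M^{-\delta}$ with probability tending to one, uniformly over regular signals. Here $\delta=\delta(a,c,\eta)>0$.*

*(b) If $D\le M^{-\eta}D_{\rm ord}$, then for the random signal every estimator has $d_{\rm rig}\ge d_{\rm ord}>0.01$ with probability tending to one.*

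*(c) If $D\le M^{-\eta}D_{\rm rig}$, then for every estimator there is a regular signal on which $d_{\rm rig}>0.01$ with probability at least $\frac12-o(1)$.*

*(d) For the random signal, $I(K,W)=M^{-E(c)+o(1)}$ and $\langle I(K,\theta)\rangle_W/\log M\to\min\{(1-\gamma)c,1\}$, where $\gamma$ is Euler's constant.*

Since $\Gamma'(2)=1-\gamma$ and $\Gamma'(3)=3-2\gamma$, there are three regimes:

* For $c\le1/(3-2\gamma)\approx0.54$, we have $E(c)=1-c$.
* Between this value and $c_0^\ast=1/(1-\gamma)$, the exponent is positive and strictly convex.
* For $c\ge c_0^\ast$, it vanishes.

We call a quantity *slow* if it is at most $M^{o(1)}$ in size, and *negligible* if it is smaller than every power of $M$. The symbol $\tilde O(x)$ means $x$ times a slow factor. All bounds are uniform over regular signals. The *bandwidth* of a trigonometric polynomial on $\mathbb T$ is its largest absolute frequency. A regular $u$ has bandwidth at most 1, so by Bernstein's inequality $v$ and all its derivatives have norm at most 2.

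**Lemma 1.** *Let $u_n=|\psi_n|^2$, where the $\psi_n$ are independent copies of a circular Gaussian trigonometric polynomial $\psi$ of bandwidth at most $\frac12$, with $|\mathbb E\,\psi(t)\overline{\psi(t')}|^2=C(t-t')+O(M^{-1/2})$. Then $u$ is regular with probability tending to one.*

*Proof.* Exponential tails give $u_n\le\frac12\log^2M$ on $\mathcal G$, and Bernstein's inequality then gives (R1).

At unit variance, Gaussian regression gives $\mathbb E[u_n(t)\mid u_n(g)]=1+|\mathbb E\,\psi(t)\overline{\psi(g)}|^2(u_n(g)-1)$. Hence the averages in (R2) and (R3) have the stated means up to $O(M^{-1/2})=o(\kappa)$. Each averages $N$ independent terms with bounded moments of every order. By the Marcinkiewicz–Zygmund inequality, it deviates from its mean by $\kappa/10$ with negligible probability.

Take a union bound over $t,t'$ in a grid of spacing $1/MN$, and over intervals whose endpoints are exponential quantiles at multiples of $1/MN$. The bound $|u_n'|\le\log^2M$ extends the result to all $t,t'$, and monotonicity in $J$ extends it to all intervals. ∎

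Fix an even integer $k\sim\sqrt{\log M}$. Then $(\log M)^{O(k)}$ is slow, while $\kappa^{k/2}$ is negligible.

**Lemma 2.** *Let $u$ be regular and $\|x\|\le2$. For $\beta^2\ge8\kappa$, the set where $|\langle x,v(t)\rangle|\ge\beta$ has length at most $16\pi/\beta^2$. Consequently*
$$\int\langle x,v(t)\rangle^kdt=O\big(\sup_t|\langle x,v(t)\rangle|^{k-2}\big)+\text{negligible}. \tag{8}$$

*Proof.* Let the set have length $l$, and integrate $v$ over it with the sign of $\langle x,v\rangle$. Cauchy–Schwarz and (R2) give $\beta^2l^2\le4(2\pi l+\kappa l^2)$, which is the first claim. Now integrate over the level $\beta$. Levels below $\sqrt{8\kappa}$ contribute at most $2\pi M(8\kappa)^{k/2}$. ∎

We begin with the limits that apply to every algorithm. Let $Q$ be the law of $K$ averaged over the random signal, a product of geometric distributions. Let $P_\rho$ be its law given $W$, when the angle has density $\rho$ relative to the uniform distribution. The next lemma applies Hayashi's soft covering argument [9]. For independent codewords, the exponent this argument gives is known to be exact [10].

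**Lemma 3.** *If $\frac12\le\rho\le\frac32$, then*
$$\mathbb E_W\,{\rm KL}(P_\rho\|Q)\le M^{-E(c)+o(1)}. \tag{9}$$
*In particular, $I(K,W)\le M^{-E(c)+o(1)}$.*

*Proof.* By convexity we may condition on $\theta$ modulo $2\pi/L$. The $L$ remaining sections are independent, because the discrete Fourier transform is unitary. Each has weight at most $3/L$.

Let $\ell$ be the likelihood ratio, relative to $Q$, of the section that produced $K$. Given this section and $K$, the ratio of every other section has mean 1. Jensen's inequality therefore bounds the left side of (9), for $0<s\le1$, by
$$\mathbb E\log(1+3\ell/L)\le s^{-1}(3/L)^s\,\mathbb E\ell^s.$$
Integrating over the Wilson distribution,
$$(\mathbb E\ell^s)^{1/N}=\sum_{j\ge0}\frac{\mu^j(1+\mu)^{s(j+1)}\,\Gamma(1+j+js)}{j!^{1+s}\,(1+\mu+s\mu)^{1+j+js}}=1+\mu[\Gamma(2+s)-1]+O(\mu^2).$$
Here we used $\Gamma(1+j+js)\le4^jj!^{1+s}$, which follows from log-convexity. Since $N\mu^2\to0$, optimizing over $s$ proves (9). ∎

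*Proof of (b).* We compare the information supplied with the information required, as in [5,6]. Fix any $\hat u$, and consider the regular signals within $0.01$ of it in $d_{\rm ord}$. If there are any, choose one and cover its curve by $O(M)$ balls of radius $0.01$. Every section of every such signal then lies within $0.03$ of one of the centers.

A section of the random signal has density at most 1, and a ball of radius $0.03$ has volume at most $(0.03\sqrt{2\pi e})^N<e^{-2N}$. Using $L$ independent sections, these signals have total probability at most $(O(M)e^{-2N})^L\le e^{-NM}$. The data carry information at most $D\,I(K,W)$, so Fano's inequality gives
$$\Pr(u\text{ regular},\ d_{\rm ord}\le0.01)\le\frac{D\,I(K,W)+\log2}{NM}. \tag{10}$$
Lemmas 1 and 3 finish the proof. ∎

*Proof of (c).* By (b) we may assume $N<M$, so that $D\le M^{2+E(c)-\eta}$. Draw $u_n=|\psi_n|^2$ from the random ensemble with $M$ replaced by $M-2\lceil\log^2M\rceil$, keeping the coordinate $t=M\theta$. Let $\tau(t)=t+\sin(t/M)$. Form a second signal $u^\sharp$ by deleting the frequencies outside $[-\frac12,\frac12]$ from each $\psi_n\circ\tau$.

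The $j$th Fourier coefficient of $e^{ix\sin\theta}$ is at most $1/|j|!$ when $|x|\le1$. Hence $u^\sharp-u\circ\tau$ is uniformly negligible with probability tending to one. The total variation distance between the data from these two signals is then negligible too.

Both $u$ and $u^\sharp$ satisfy Lemma 1. Indeed, narrowing the band changes the covariance by $O(\log^2M/M)$. The map $\tau$ changes separations below $\sqrt M$ by at most $M^{-1/2}$, and at larger separations $C=O(1/M)$.

Every isometry of $\mathbb T$ differs from $\tau$ by at least 1 somewhere, and $C(t)<0.93$ for $|t|\ge1$. By (R2), $d_{\rm rig}(u,u^\sharp)>0.3$.

Sampling $u\circ\tau$ is the same as sampling $u$ with a density $1+\varrho/M$, where $|\varrho|\le2$. Put $P=P_1$ and $P_+=P_{1+\varrho/4}\le\frac32P$. By linearity in the density,
$$\chi^2(P_{1+\varrho/M}\|P)=\frac{16}{M^2}\chi^2(P_+\|P)\le\frac{80}{M^2}\sum_K\big(\sqrt{P_+}-\sqrt P\big)^2\le\frac{160}{M^2}\big[{\rm KL}(P_+\|Q)+{\rm KL}(P\|Q)\big].$$
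Apply Lemma 3 to the narrowed ensemble. By Markov's inequality, some realization has all the preceding properties and makes this divergence $o(1/D)$. The two data distributions then have total variation distance $o(1)$, and no reconstruction is within $0.01$ of both signals. ∎

We turn to the estimator. It never assigns an angle to a tomograph. Instead it estimates integrals along the curve $u$, using a *gate* that favors tomographs from one part of the curve.

If $c=0$, put $c_0=0$. Otherwise choose $0<c_0<\min(c,c_0^\ast)$ with $E(c_0)<E(c)+\eta/4$. Let $s$ be the maximizer in $E(c_0)$ and put $z=c_0\Gamma'(2+s)$. Since $s>0$, we have $z\le1$ and $(1-s)(1-z)=0$.

Split the photons of each tomograph at random into a main part of flux $\lambda_0=c_0\log M$ and $3k$ auxiliary parts, each of flux $\lambda_1=(\lambda-\lambda_0)/3k\ge1/\log M$. Given the section $y=u(t)$, these parts are independent Poisson tomographs.

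For a large fixed integer $B$, divide $[0,B)$ into bins of length $1/B$ and add the bin $[B,\infty)$. Let $\pi_b$ and $x_b$ be the probability and the conditional mean of bin $b$ under the unit exponential law, and put $\nu_b=\lfloor\lambda_0\pi_bx_b^{1+s}\rfloor$.

A gate is a partition of the pixels into sets $S_b$ whose sizes are within $\kappa N$ of $\pi_bN$. A tomograph *passes* if its main part has exactly $\nu_b$ photons in each $S_b$. With ${\rm Poi}(j;x)=e^{-x}x^j/j!$, define
$$p=\prod_b{\rm Poi}(\nu_b;\lambda_0\pi_bx_b),\qquad p_0=\prod_b{\rm Poi}(\nu_b;\lambda_0\pi_b).$$
A tomograph of the section $y$ passes with probability $pF(y)$, where
$$F(y)=e^{\lambda_0(1-\sum_by_b)}\prod_b\Big(\frac{y_b}{\pi_bx_b}\Big)^{\nu_b},\qquad y_b=\langle1_{S_b},y\rangle. \tag{11}$$

**Lemma 4.** *For $B$ large enough,*
$$V:=1/p+Mp_0/p^2\le M^{E(c)+\eta/2}. \tag{12}$$
*For every gate and every regular $u$, we have $F(u(t))=O(1)$ and $p^{-1}\int F(u(t))\,dt=\tilde O(V)$.*

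*Proof.* Put $\Gamma_0=\sum\pi_bx_b^{1+s}$ and $\Gamma_1=\sum\pi_bx_b^{1+s}\log x_b$. Stirling's formula gives, up to $o(\log M)$,
$$\log p=\lambda_0(\Gamma_0-1-s\Gamma_1),\qquad \log(p_0/p)=-\lambda_0\Gamma_1.$$
As $B\to\infty$, $\Gamma_0\to\Gamma(2+s)$ and $\Gamma_1\to\Gamma'(2+s)$ by dominated convergence. The exponents of $M$ in the two terms of $V$ thus tend to $E(c_0)-s(1-z)$ and $E(c_0)+(1-s)(1-z)$. This proves (12).

Let $y=u(g)$ with $g\in\mathcal G$, and let $x$ be the left endpoint of bin $b$. Summing $y_n\le(y_n-x)_++x$ over $\bigcup_{b'\ge b}S_{b'}$ and using (R3), we get
$$\sum_{b'\ge b}(y_{b'}-\pi_{b'}x_{b'})\le O(\kappa).$$
For sections off the grid the bound becomes $O(h)$. The weights $x_b^s$ are positive and increasing, so summation by parts gives
$$\sum_b\nu_b\log\frac{y_b}{\pi_bx_b}\le\lambda_0\sum_bx_b^s(y_b-\pi_bx_b)+O(1)\le O(1).$$
Also $\sum y_b=1+O(\kappa)$, and hence $F=O(1)$.

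By Lemma 2, outside a set of length $O(\log^2M)$ we have $y_b=\pi_b+O(1/\log M)$ for all $b$. There $F=O(p_0/p)$, which proves the integral bound. ∎

Give the affine form $\ell(y)=\alpha_0+\langle\alpha,y\rangle$ the norm $|\alpha_0|+\|\alpha\|$. An auxiliary part with counts $K_n'$ yields the unbiased estimate $\hat\ell=\alpha_0+\lambda_1^{-1}\sum\alpha_nK_n'$. For two forms estimated from the same part,
$$\mathbb E[\hat\ell\hat\ell'\mid y]=\ell(y)\ell'(y)+\lambda_1^{-1}\langle y\alpha,\alpha'\rangle, \tag{13}$$
where $y\alpha$ is the pixelwise product. By (R1), this is $O(\log^3M)\|\ell\|\|\ell'\|$.

Take $3k$ forms of norm at most 1, and use a different auxiliary part for each. The statistic $2\pi Mp^{-1}1_{\rm pass}\prod\hat\ell_i$ has mean $\int(F\prod\ell_i)(u(t))\,dt$. By Lemma 4, its second moment is $\tilde O(MV)$.

We average by the median of means [11]. For a statistic with second moment $m_2$, the median of $j$ block means from $D$ samples errs by $O(\sqrt{m_2j/D})$, except with probability $e^{-j/8}$. Apply this to half of the data, for all gates and all $3k$-tuples from a $\frac12$-net of the unit ball of forms. There are $e^{O(Nk)}$ choices, so $O(Nk)$ blocks suffice. If $D\ge M^\eta D_{\rm ord}$, all the errors are $\tilde O(M^{-\eta/4})$ with probability tending to one.

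*Let $\hat u$ be any regular signal whose integrals match these estimates to this tolerance.* The true signal qualifies. Multilinearity extends the match from the net to all forms, at the cost of a slow factor $2^{3k}$. Thus, for every gate and any $3k$ or fewer forms,
$$\int(F{\textstyle\prod}\ell_i)(u(t))\,dt-\int(F{\textstyle\prod}\ell_i)(\hat u(t))\,dt=\tilde O(M^{-\eta/4})\prod\|\ell_i\|. \tag{14}$$

To extract geometry from (14) we need two tools. The first is a *probe*. For $g\in\mathcal G$, sort the pixels by the bin of $u_n(g)$. This is a gate, and we put $\Phi^u_g(y)=F(y)\langle v(g),y-1\rangle^k$. By (R2), (R3) and Lemma 4,
$$\Phi_g^u(u(t))=\phi(t-g)+\tilde O(\kappa),\qquad \phi=C^k\prod_b\Big(\frac{1+(x_b-1)C}{x_b}\Big)^{\nu_b}. \tag{15}$$
Here $0\le\phi=O(C^k)$ and $\phi(0)=1$. Moreover $\phi=1+o(1)$ on $|t|\le2h$, and $\phi$ has bandwidth $O(\log M)$.

The second tool expresses functions of the angle as polynomials in the section. Call a complex polynomial in $y$ *tame* if it is a sum of slowly many terms, each a product of boundedly many affine forms of slow norm. On bounded sets, its values and its Lipschitz constant are slow.

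Choose $R\sim\exp(\log^{2/3}M)$ with $M/R$ an integer. Then $R$ is slow and $R^{-k}$ is negligible. Fix an even Gevrey cutoff $0\le\chi\le1$, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$, whose Fourier transform is $O(e^{-\sqrt{|\omega|}})$. If $f$ is slow and has bounded bandwidth, this decay gives
$$\chi(t/R)f(t)=\sum_{|m|\le O(R)}f_me^{imt/R}+\text{negligible}\qquad(|t|\le\pi R), \tag{16}$$
with $|f_m|\le\sup|f|$.

**Lemma 5.** *Let $\hat u$ be regular, with the origin of $t$ placed anywhere. For $|m|\le O(R)$ there are tame $Z_m$, with $Z_0=1$, $Z_{-m}=\bar Z_m$ and $Z_1$ affine, such that*
$$Z_m(\hat u(t))=e^{imt/R}+\tilde O(\kappa)\qquad(|t|\le2R). \tag{17}$$

*Proof.* By taking products, it suffices to find affine forms for $1\le m\le R/4$. The function $f(t)=\chi(t/R)e^{imt/R}$ has negligible content outside the band $[-\frac12,\frac12]$. Form $f^\flat$ by multiplying its coefficient at frequency $j/M$ by
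$$\frac{L^2}{2\pi M\,(L-\min(|j|,M/2))}.$$
By (5), $C*f^\flat-f$ is negligible.

The multiplier is bounded and has increments $O(1/M)$. Parseval's identity, applied to $f^\flat$ and to $M(e^{it/M}-1)f^\flat$, therefore gives
$$\|(1+|t|)f^\flat\|_{L^2}=O\big(\|(1+|t|)f\|_{L^2}\big)=O(R^{3/2}).$$
So $\|f^\flat\|_{L^1}$ is slow. By (R2), the form $Z_m(y)=\int f^\flat(t)\langle\hat v(t),y-1\rangle\,dt$ satisfies (17). ∎

Call a regular $u$ an *$\epsilon$-warp* of $\hat u$ if some piecewise linear homeomorphism $\tau$ satisfies $\big||\tau'|-1\big|\le\epsilon$ and $\|u(\tau(t))-\hat u(t)\|\le\epsilon$ everywhere.

**Lemma 6.** *If regular $u,\hat u$ satisfy (14), then $u$ is an $M^{-2\delta}$-warp of $\hat u$, for some fixed $\delta>0$.*

*Proof.* Let $y=u(t_0)$, and let $g$ be the grid point nearest $t_0$. By (15), $\int\Phi^u_g(u)\ge h$, so by (14), $\int\Phi_g^u(\hat u)\ge h/2$. Since $F=O(1)$ and $(3/4)^k=o(h)$, (8) shows that $|\langle v(g),\hat v(t)\rangle|\ge\frac34$ for some $t$. Place the origin for $\hat u$ there, and put
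$$\Omega(x)=\Phi_g^u(x)\langle\hat v(0),x-1\rangle^k.$$
Along $u$, this weight is nonnegative, and it is at least $2^{-k-1}$ for $|t-t_0|\le h$. Along $\hat u$, it is bounded, and it is negligible for $|t|>2R$.

Suppose $q$ is tame and $q(\hat u(t))=\tilde O(\kappa)$ for $|t|\le2R$. Applying (14) to $\Omega|q|^2$ gives
$$\int_{|t-t_0|\le h}|q(u(t))|^2dt=\tilde O(\zeta^3),\qquad \zeta:=(\kappa^2+M^{-\eta/4})^{1/3}.$$
The function $q(u(t))$ has a slow Lipschitz constant, so $q(y)=\tilde O(\zeta)$.

Use this first for $q=|Z_1|^2-1$ and $q=Z_{m+1}-Z_1Z_m$. We obtain a $\sigma\in[-\pi R,\pi R]$ with $Z_m(y)=e^{im\sigma/R}+\tilde O(\zeta)$ for all $|m|\le O(R)$.

Next, for any unit vector $\alpha$, expand $f=\langle\alpha,\hat v\rangle$ by (16) and take $q(x)=\langle\alpha,x-1\rangle-\sum f_mZ_m(x)$. This yields
$$\|y-1-\chi(\sigma/R)\hat v(\sigma)\|=\tilde O(\zeta).$$
Both $y-1$ and $\hat v(\sigma)$ have norm $1+O(\kappa)$, so $\|y-\hat u(\sigma)\|=\tilde O(\zeta)$.

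The roles of the two signals are symmetric. Hence for each $t$ there is a $\tau(t)$ with $\|u(\tau(t))-\hat u(t)\|=\tilde O(\zeta)$. By (R2), $C(\tau(t)-\tau(t'))=C(t-t')+\tilde O(\zeta)$. The shape of $C$ then implies
$$|\tau(t)-\tau(t')|=|t-t'|+\tilde O(\sqrt\zeta)\qquad\text{for }|t-t'|\le2.$$
Apply this to consecutive triples of the nodes $j\pi/4$, $1\le j\le8M$. Their images advance in one direction, in steps of $\pi/4+\tilde O(\sqrt\zeta)$, and so wind exactly once around $\mathbb T$. The same estimate puts $\tau$ within $\tilde O(\sqrt\zeta)$ of its linear interpolant between the nodes. This interpolant is the required homeomorphism. ∎

This proves (a) for $d_{\rm ord}$. From now on $\epsilon=M^{-2\delta}$, with $\delta$ decreased so that $\epsilon\ge\max(\kappa,M^{-\eta/5})$.

A warp can drift by as many as $\epsilon M$ speckles on its way around the circle. We remove the drift by measuring the lengths of arcs. Put $t_j=j\pi/4$. Take a smooth nondecreasing function $\vartheta$ that vanishes exactly on $(-\infty,\frac12]$, and define
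$$\vartheta_j(y)=\vartheta(\langle\hat v(t_j),y-1\rangle),\qquad G_j=\vartheta_j\Big/\sum_{|i-j|\le8}\vartheta_i,\qquad T_n(u)=\sum_{j=1}^n\int G_j(u(t))\,dt,$$
with indices taken modulo $8M$ and $G_j=0$ where $\vartheta_j=0$.

Within $\tilde O(\epsilon)$ of $\hat u(t)$, the $G_j$ have bounded derivatives, sum to 1, and vanish unless $|t-t_j|<3$. So $\sum_{j\le n}G_j$ equals the indicator of $[0,t_n]$ there, unless $t$ is within 4 of an endpoint. A change of variables now gives, for every $\epsilon$-warp,
$$T_n(u)-T_n(\hat u)=\int_0^{t_n}(|\tau'|-1)\,dt+O(\epsilon). \tag{18}$$
Two $\epsilon$-warps whose $T_n$ all agree to $O(\epsilon)$ therefore have maps $\tau$ that agree to $O(\epsilon)$ up to an isometry. They are within $O(\epsilon)$ of each other in $d_{\rm rig}$.

It remains to estimate the $T_n$. Each of their $O(M)$ terms must have a bias much smaller than $1/M$, although the weight a gate assigns to the true curve is known only to $\tilde O(\epsilon)$. The next lemma cancels this weight to any fixed order. Reducing bias through polynomial approximation is a classical device [12]. Here it works because the integral along a band-limited curve sees only the low frequencies of the weight.

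Since $\phi$ has bandwidth below $2\pi/h$, the sum $\Sigma=\sum_{g\in\mathcal G}\phi(t-g)\ge1$ does not depend on $t$. Put
$$A_j=\Sigma^{-1}\sum_{g\in\mathcal G,\ |g-t_j|\le R}\Phi_g^{\hat u}.$$

**Lemma 7.** *There are real tame polynomials $q_j$, depending only on $\hat u$, such that every $\epsilon$-warp $u$ of $\hat u$ satisfies*
$$\int(A_jq_j)(u(t))\,dt=\int G_j(u(t))\,dt+O(M^{-3}). \tag{19}$$

*Proof.* Place the origin at $t_j$ and drop the index $j$. Isometries of the argument of $u$ do not affect (19). We may thus assume $\|u(t)-\hat u(t)\|=\tilde O(\epsilon)$ on the window $|t|\le3R/2$. Outside this window, $G(u(t))=0$ and $A(u(t))$ is negligible. By (15),
$$A(\hat u(t))=1+\tilde O(\epsilon)\qquad(|t|\le R/2). \tag{20}$$

The functions $A$ and $G$ depend only on a list $\Pi y$ of slowly many linear forms of bounded norm. Within $\tilde O(\epsilon)$ of the curve $\Pi\hat u$, their derivatives of each fixed order are slow. For $A$, this follows from (11), since $F=O(1)$ and the $y_b$ are bounded below by (R3). Introduce the coordinates
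$$\sigma(y)=R\arg Z_1(y),\qquad \mathbf e(y)=\Pi y-\Pi\hat u(\sigma(y)).$$
For $y=u(t)$ in the window, both $\xi=\sigma-t$ and $\mathbf e$ are $\tilde O(\epsilon)$.

Fix an integer $r$ with $\epsilon^r\le M^{-4}$, and write $\simeq$ for equality up to $\tilde O(M^{-4})$. A *jet* is an expression
$$J(\sigma,\mathbf e)=\sum_{|\alpha|\le r}J_\alpha(\sigma)\,\mathbf e^\alpha,$$
where $\alpha$ is a multi-index and the $J_\alpha$ are smooth slow functions on $\mathbb T$, with slow derivatives of each fixed order. Products of jets are truncated at degree $r$. A jet is *central* if its coefficients and their derivatives are negligible outside an interval $|\sigma|\le O(\sqrt R)$. Write
$$[J]=\int_{|t|\le3R/2}J\big(\sigma(u(t)),\mathbf e(u(t))\big)\,dt.$$
Let $\mathsf A$ and $\mathsf G$ be the Taylor jets of $A$ and $G$ about $\Pi\hat u(\sigma)$. Then $\mathsf G$ is central and $[\mathsf G]\simeq\int G(u)$.

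*Step 1: high frequencies do not contribute.* Let $\mathcal S$ act on the coefficients of a jet by the Fourier multiplier $\chi(\omega/5r^3)$. Its kernel has bounded $L^1$ norm and negligible tails beyond $\sqrt R$, so it preserves central jets. We claim that $[\mathcal SJ]\simeq[J]$ for central $J$.

In the window,
$$\xi=R\,{\rm Im}\log\big(Z_1(u(t))e^{-it/R}\big),\qquad \mathbf e=\Pi u(t)-\Pi\hat u(t+\xi).$$
Expand the logarithm about 1, and $\hat u$ about $t$, to order $r$. For $i,|\alpha|\le r$, this gives $\xi^i\mathbf e^\alpha\simeq B_{i\alpha}(t)$ in the window. Here $B_{i\alpha}$ is a trigonometric polynomial of bandwidth at most $5r^3$ that is slow on all of $\mathbb T$.

Expanding $J_\alpha(t+\xi)$ as well, and using centrality to extend the integral,
$$[J]\simeq\sum_{i,\alpha}\frac1{i!}\int_{\mathbb T}J_\alpha^{(i)}(t)B_{i\alpha}(t)\,dt.$$
The operator $\mathcal S$ is self-adjoint, commutes with derivatives and fixes every $B_{i\alpha}$. The claim follows.

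*Step 2: cancelling the weight.* Define the central jets
$$J_0=\mathsf G,\qquad J_{i+1}=(1-\mathsf A)\,\mathcal SJ_i,\qquad \mathsf Q=\sum_{i<r}\mathcal SJ_i.$$
None of them depends on $u$. By Step 1,
$$[\mathsf A\mathsf Q]=\sum_{i<r}\big([\mathcal SJ_i]-[J_{i+1}]\big)\simeq[\mathsf G]-[J_r].$$
Give jets the norm $\sum_\alpha\epsilon^{|\alpha|}\sup|J_\alpha|$. The terms of positive degree in $1-\mathsf A$ have norm $\tilde O(\epsilon)$. By (20), its constant term is $\tilde O(\epsilon)$ wherever a central jet is not negligible. Each iteration thus multiplies the norm by $\tilde O(\epsilon)$, up to a negligible error. Hence $[J_r]\simeq0$ and $[\mathsf A\mathsf Q]\simeq\int G(u)$.

*Step 3: returning to a polynomial.* Substituting the definition of $\mathbf e$ turns $\mathsf Q$ into a polynomial of degree $r$ in $\Pi y$. Its coefficients are slow functions of $\sigma$ with bounded bandwidth. By (16), it suffices to replace each $e^{im\sigma(y)/R}$, $1\le m\le O(R)$, by a tame polynomial. We chain triple products, as in bispectrum inversion [13]:
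$$e^{im\sigma/R}=\frac{Z_1^m}{|Z_1|^m}=Z_m\,\big(|Z_1|^2\big)^{-m/2}\prod_{i=1}^{m-1}\frac{Z_1Z_i\bar Z_{i+1}}{|Z_{i+1}|^2}.$$
The $O(R)$ tame polynomials $|Z_i|^2$ and $Z_1Z_i\bar Z_{i+1}$ equal $1+\tilde O(\epsilon)$ along $u$ in the window. As a function of their deviations from 1, the factor multiplying $Z_m$ is analytic and bounded on the polydisc of radius $1/R$. By Cauchy's estimates, its Taylor polynomial of degree $r$ is tame and has error $\tilde O(\epsilon^r)$.

Taking real parts, we obtain a tame $q$, independent of $u$, with $q(u(t))\simeq\mathsf Q(\sigma,\mathbf e)$ in the window. Then $\int(Aq)(u)\simeq[\mathsf A\mathsf Q]$, which proves (19). ∎

*Proof of (a) for $d_{\rm rig}$.* Condition on $\hat u$ and use the second half of the data. For each $n\le8M$, collect terms to write $\sum_{j\le n}A_jq_j=\sum_{g\in\mathcal G}\Phi_g^{\hat u}\,\tilde q_g$, with $\tilde q_g$ tame.

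Let $1_g$ indicate passage through the gate of $\hat u(g)$. Estimate $\langle\hat v(g),y-1\rangle^k$ by a product $X_g$ over the first $k$ auxiliary parts. Estimate $\tilde q_g(y)$ term by term by $Y_g$, using the remaining parts. By Lemma 7, the statistic $2\pi Mf$, where
$$f=p^{-1}\sum_g1_gX_gY_g,$$
has mean $T_n(u)+O(M^{-2})$.

Given $y$, the three families $(1_g)$, $(X_g)$ and $(Y_g)$ are independent. The moments $\mathbb E[Y_gY_{g'}\mid y]$ are slow, and $\mathbb E[1_g1_{g'}\mid y]\le pF_g(y)$, where $F_g$ is (11) for the gate of $\hat u(g)$. By (13),
$$\mathbb E[X_gX_{g'}\mid y]=\langle\alpha_g,\hat v(g')\rangle^k,\qquad \alpha_g=\langle\hat v(g),y-1\rangle(y-1)+\lambda_1^{-1}y\,\hat v(g),$$
and $\|\alpha_g\|=O(\log^3M)$.

As a function of $g'$, this moment is nonnegative and has bandwidth at most $k$. Its sum over $\mathcal G$ is therefore $h^{-1}$ times its integral, which is slow by (8) applied to $\alpha_g/\|\alpha_g\|$. Lemma 4 now gives
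$$\mathbb E(2\pi Mf)^2=\tilde O(M)\sum_gp^{-1}\int F_g(u(t))\,dt=\tilde O(M^2V).$$

Since $D\ge M^{2+E(c)+\eta}$, medians of $O(\log M)$ block means estimate all the $T_n(u)$ to within $\epsilon$, with probability tending to one. Output any $\epsilon$-warp of $\hat u$ that matches these estimates to within $\epsilon$. The true signal qualifies. By (18), the output is within $O(\epsilon)\le M^{-\delta}$ of it in $d_{\rm rig}$. ∎

*Proof of (d).* Lemma 3 bounds $I(K,W)$ from above. Part (a), Lemma 1 and (10), taken at $D=\lceil M^\eta D_{\rm ord}\rceil$ with $\eta$ arbitrary, give the matching lower bound.

The chain rule and the information at a known angle [1, Eqs. (11) and (14)] give
$$I(K,W)+\langle I(K,\theta)\rangle_W=(1-\gamma+o(1))\lambda.$$
For $c<c_0^\ast$, the first term tends to zero, which proves the second claim. For $c\ge c_0^\ast$, discarding photons shows that the lower limit of the ratio is at least 1.

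For the upper limit, divide $\mathbb T$ into $O(M\lambda)$ cells of length at most $1/\lambda$. The cell containing $t$ accounts for information at most $\log O(M\lambda)$. The remainder is at most the mean divergence of $K$ from Poisson counts with means $\mu(u_n(t')+1/\lambda)$, where $t'$ is the center of the cell. Poisson laws with means $x,x'$ have divergence at most $(x-x')^2/x'$. So the remainder is at most $\lambda^2\,\mathbb E(u_1(t)-u_1(t')-1/\lambda)^2=O(1)$. ∎

Part (d) identifies the limit of Elser's scaling function as $\min\{(1-\gamma)x,1\}$. The constant in (3) thus tends to $2/(1-\gamma)\approx4.73$, twice the value at which missing angles stop affecting the exponent of $D_{\rm ord}$. At every flux covered by (2), the condition for assembly is that the total information $D\,I(K,W)$ exceed the number $MN$ of unknowns, up to a slow factor.

Two questions remain. Our estimator uses exhaustive search, so the theorem does not decide whether (3) marks a computational crossover, as observed in [2]. Also, when $N<M$, the extra cost of rigid reconstruction in (c) is proved in the worst case over regular signals. For the random signal itself, our bounds for $d_{\rm rig}$ match when $a\ge1$, while those for $d_{\rm ord}$ match for every $a>0$.

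---

[1] V. Elser, *Noise limits in the assembly of diffraction data*, arXiv:0709.3858 (2007); see also IEEE Trans. Inf. Theory **55**, 4715 (2009).

[2] N.-T. D. Loh and V. Elser, Phys. Rev. E **80**, 026705 (2009); arXiv:0904.2581.

[3] H. T. Philipp, K. Ayyer, M. W. Tate, V. Elser and S. M. Gruner, Opt. Express **20**, 13129 (2012); arXiv:1203.3353.

[4] B. von Ardenne, M. Mechelke and H. Grubmüller, Nat. Commun. **9**, 2375 (2018).

[5] E. Romanov, T. Bendory and O. Ordentlich, *Multi-reference alignment in high dimensions: sample complexity and phase transition*, arXiv:2007.11482.

[6] E. Romanov, T. Bendory and O. Ordentlich, *On the role of channel capacity in learning Gaussian mixture models*, arXiv:2202.07707.

[7] P. Lo and Y. Khoo, *Method of moments for estimation of noisy curves*, arXiv:2410.23220.

[8] A. Balanov, T. Bendory and D. Edidin, *Sample complexity of weak-signal latent-variable models*, arXiv:2610.24770.

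[9] M. Hayashi, IEEE Trans. Inf. Theory **52**, 1562 (2006); **57**, 3989 (2011).

[10] M. Bastani Parizi, E. Telatar and N. Merhav, IEEE Trans. Inf. Theory **63**, 509 (2017); M. H. Yassaee, arXiv:1902.07956.

[11] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[12] O. Lepski, A. Nemirovski and V. Spokoiny, Probab. Theory Relat. Fields **113**, 221 (1999).

[13] T. Bendory, N. Boumal, C. Ma, Z. Zhao and A. Singer, IEEE Trans. Signal Process. **66**, 1037 (2018).
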